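\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\type}{\mathsf{type}}
\newcommand{\nat}{\mathsf{nat}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\Ob}{\mathrm{Ob}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\ZB}{\mathsf{ZB}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\ass}{{\triangleright}\,}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{Finite Safe Extensions of Polymorphic DHOL\\ Are Definable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Theories in higher-order logic (HOL) are built from definitions because definitions are safe: every model of the old theory expands to a model of the new one.
We prove two converses for polymorphic dependently typed HOL (PDHOL), interpreted in possibly nonstandard universes of bounded Zermelo set theory with ranks and a choice operator. Theories and extensions are finite.
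First, an extension is safe if and only if its symbols have provably correct first-order definitions in the universe, with a parameter. Hence safety is recursively enumerable. Dependent types are essential here: for polymorphic HOL, safety is as hard as validity in full second-order logic.
Second, suppose the old theory contains the natural numbers and is monomorphic apart from the axiom of choice and a subtype former, and the new symbols are used at one fixed list of parameters. Then an extension is safe if and only if it is realized by subtype definitions, possibly empty, and constant specifications.
The same completeness holds for Henkin models of monomorphic HOL with choice and natural numbers.
\end{abstract}

\section{Introduction}

\paragraph*{Setting}
Dependently typed higher-order logic (DHOL) lets the base types of HOL take terms as arguments~\cite{RRB}.
Ranalter, Kaliszyk and Rabe~\cite{RKR} extended it to PDHOL, which has type parameters, parameters ranging over families of types, and subtype definitions.
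The last feature supports the discipline on which trust in HOL provers rests: new types and constants are defined, and their properties are derived.
Definitions are \emph{safe}, meaning that every model of the old theory expands to a model of the new one~\cite{Pitts}.

Are the definitional principles also complete?
A user who wants a new type must find a representation for it inside an existing type.
If there is none, the extension might still be safe, and the kernel would be missing a principle.
The literature shows that various principles are safe and compares them with each other, but we know of no result in the opposite direction.
The question matters particularly for PDHOL, whose definitional principles are still being designed.
The data structures in~\cite{RKR} are axiomatized, and the side condition on subtype definitions is provisional.

There is reason to expect a negative answer.
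Safety quantifies over all models and asserts the existence of an expansion.
Even for first-order theories, such statements are as hard as full second-order logic~\cite{Hintikka}.

\paragraph*{Outline and Contribution}
We show that in PDHOL, every safe extension is definable in the following senses. All theories and extensions in the table are finite.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
logic & old theory & extension & safe if and only if\\
\hline
PDHOL & any & any & it has a correct set definition\\
polymorphic HOL & any & any & (no r.e.\ criterion exists)\\
PDHOL with choice & monomorphic, with $\nat$ & uniform & realized by definitions\\
HOL with choice & monomorphic, with $\nat$ & monomorphic & realized by definitions\\
\hline
\end{tabular}
\end{center}
The last row refers to Henkin models.
The others refer to the models of Section~\ref{sec:models}, which are set-theoretic models whose universe may be nonstandard.

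Section~\ref{sec:syntax} recalls the syntax, and Section~\ref{sec:models} makes the key observation.
A polymorphic symbol of PDHOL can be applied to a family of types under a binder.
This forces the restriction of its interpretation to any set to be a set again.
Nothing of the kind is forced in polymorphic HOL (PHOL).

Section~\ref{sec:general} proves the first two rows.
The observation turns expansions into branches of a tree, and a theorem of Shelah supplies models in which all branches are definable.
The resulting definitions are formulas of set theory.
They yield a mechanically checkable rule that accepts exactly the safe extensions.

Section~\ref{sec:uniform} proves the last two rows, where the definitions are made inside the logic.
An extension is \emph{uniform} if its symbols share a list of parameters and are used only at these parameters.
This covers all monomorphic extensions and the usual specifications of vectors or red-black trees.
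The conclusion even follows from a much weaker hypothesis than safety: the new types may be larger than all existing types and the old types may grow, provided no new set of natural numbers appears.
We also show that neither uniformity nor monomorphy of the old theory can be dropped.

\section{Syntax and Definitional Principles}\label{sec:syntax}

We use PDHOL with dependent type variables~\cite[Sect.~6]{RKR}:
\[
\begin{array}{lcl@{\qquad}r}
T &::=& . \mid T,\,a:\Pi_\Delta\type \mid T,\,c:\Pi_\Delta A \mid T,\,\ass\Pi_\Delta F & \text{theories}\\
\Gamma,\Delta &::=& \circ \mid \Gamma,\,\alpha:\Pi_{\vec x:\vec A}\type \mid \Gamma,\,x:A \mid \Gamma,\,\ass F & \text{contexts}\\
\gamma,\delta &::=& \bullet \mid \gamma,\,\lambda\vec x{:}\vec A.B \mid \gamma,\,t \mid \gamma,\,\checkmark & \text{substitutions}\\
A,B &::=& a\,\delta \mid \alpha\,\vec t \mid \Pi_{x:A}B \mid o & \text{types}\\
t,u,F,G &::=& c\,\delta \mid x \mid \lambda x{:}A.t \mid t\,u \mid t=_A u \mid F\Rightarrow G & \text{terms}
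\end{array}
\]
The parameter context $\Delta$ of a declaration contains no assumptions.
We write $s\,\Delta$ for the symbol $s$ applied to its own parameters.
An expression $\lambda\vec x{:}\vec A.B$ is a \emph{family}.
An \emph{extension} of $T$ is a finite list $E$ of declarations such that $T,E$ is a well-formed theory.

The inference system is that of~\cite{RKR}, with equality a congruence for all expression formers, including references to symbols and type variables.
Three of its features matter below:
\begin{itemize}
\item Types may be empty.
\item Type equality $\equiv$ is generated by congruence rules alone.
\item In $F\Rightarrow G$ and $F\wedge G$, the well-formedness of $G$ may rely on $F$.
\end{itemize}
We use weakening, substitution, extensionality and classical reasoning without comment.
If a context $\Lambda$ contains no type variables, $\exists\Lambda.F$ quantifies its variables and conjoins its assumptions in order, and $\forall\Lambda.F$ is dual.

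\begin{definition}[Definitional Principles]\label{def:principles}
\begin{itemize}
\item If $\Delta\vdash_T p:A\to o$, the \emph{subtype definition} $a:=\lambda_\Delta A|p$ adds $a:\Pi_\Delta\type$, a constant $\rep_a:\Pi_\Delta(a\,\Delta\to A)$, and an axiom saying that $\rep_a\,\Delta$ is injective with range $p$.
\item If $\Delta\vdash_T\exists x{:}A.F$, a \emph{constant specification} adds $c:\Pi_\Delta A$ and the axiom $\Pi_\Delta F[c\,\Delta]$.
\end{itemize}
An extension $E$ is \emph{realized by definitions} if there are a finite sequence $D$ of such steps over $T$ and, for each symbol $s$ of $E$, an expression $e_s$ over $T,D$ in the parameters of $s$, with the following property.
After every reference $s\,\delta$ is replaced with $e_s[\delta]$, each $e_s$ is a well-formed type or a term of the declared type, and each axiom of $E$ is a theorem of $T,D$.
\end{definition}

The subtype definitions of~\cite{RKR} require $p$ to be satisfiable and also add a function $Abs:A\to a\,\Delta$.
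Given the axiom of choice, $Abs$ can be specified afterwards in that case.
We allow empty subtypes because families such as $\mathsf{fin}\,n=\{0,\dots,n-1\}$ need them.

\section{Models}\label{sec:models}

\paragraph*{Universes}
Let $\ZB$ be the set theory with extensionality, foundation, pairing, union, power set, infinity, bounded separation, choice, and the axiom that every set belongs to a level $V_\kappa$.
Here $v=V_\kappa$ means that $\kappa$ is an ordinal and $v=f(\kappa)$ for a function $f$ on $\kappa+1$ with $f(\mu)=\bigcup_{\nu<\mu}\mathcal P(f(\nu))$.

Let $M\models\ZB$.
A partial map $f:M\rightharpoonup M$, definable or not, is \emph{small} if for every $X\in M$ the restriction of $f$ to the elements of $X$ is a function in $M$.
A \emph{universe} is a model $M$ of $\ZB$ together with a small map $\ch$ that picks an element of each nonempty set.
The \emph{standard} universes are the real $V_\lambda$ for limit $\lambda>\omega$, with a choice function.
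Admitting nonstandard universes is the analogue of passing to Henkin models.

\paragraph*{Interpretation}
An \emph{assignment} $\eta\in\sem\Gamma$ is a tuple in $M$.
It gives each term variable $x:A$ an element of $\sem A\eta$, and it gives all assumptions the value $1$.
It gives each type variable $\alpha:\Pi_{\vec x:\vec A}\type$ a function in $M$ whose domain is the set of argument tuples.
We call the values of this function its \emph{fibres}.
For $\alpha:\type$, we identify the function with its only fibre.

A \emph{structure} for $T$ is a universe with a map $s^M:\sem\Delta\to M$ for each symbol $s$ with parameters $\Delta$.
Expressions are evaluated as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
expression & value under $\eta$\\
\hline
$s\,\delta$ & $s^M(\sem\delta\eta)$\\
$x$,\quad $\alpha\,\vec t$ & $\eta(x)$,\quad $\eta(\alpha)(\sem{\vec t\,}\eta)$\\
$o$ & $\{0,1\}$\\
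$\Pi_{x:A}B$ & $\prod_{v\in\sem A\eta}\sem B(\eta,v)$\\
$\lambda x{:}A.t$,\quad $\lambda\vec x{:}\vec A.B$ & $v\mapsto\sem t(\eta,v)$,\quad $\vec v\mapsto\sem B(\eta,\vec v)$\\
$t\,u$ & $\sem t\eta\,(\sem u\eta)$\\
$t=_Au$ & $1$ if $\sem t\eta=\sem u\eta$, and $0$ otherwise\\
$F\Rightarrow G$ & $1$ if $\sem F\eta=0$, and $\sem G\eta$ if $\sem F\eta=1$\\
\hline
\end{tabular}
\end{center}
Products and functions are formed in $M$.
A value is undefined if a required constituent is undefined or $M$ has no such element.
For each expression $e$, the table yields a first-order formula defining $\sem e$ from $\in$ and the $s^M$, and this formula is computed from $e$ by a primitive recursion.

\begin{definition}[Models and Safety]
A structure is a \emph{model} of $T$ if every $s^M$ is small, constants take values in their declared types, and axioms have value $1$ under all assignments to their parameters.
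An extension $E$ is \emph{safe} if every model of $T$ expands to a model of $T,E$ on the same universe.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
If the symbols in $e$ are interpreted by small maps, then $\sem e$ is small.
In a model, well-formed expressions have values, terms belong to their types, equal types have equal values, and theorems have value $1$.
\end{lemma}
\begin{proof}
The first claim is proved by induction on $e$.
Small maps are closed under composition, tupling, application, equality tests and case distinction, which leaves the binders.
Given a set $X$ of assignments, smallness of $\sem A$ makes $Y=\{(\eta,v)\mid\eta\in X,\ v\in\sem A\eta\}$ a set.
The restriction of the body's interpretation to $Y$ is a function in $M$.
From it, power set and bounded separation give the products or functions for all $\eta\in X$ at once.
In particular, these exist whenever their constituents are defined.
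The second claim is then the usual induction on derivations, using $\sem{e[\gamma]}\eta=\sem e(\sem\gamma\eta)$.
\qed
\end{proof}

Smallness is a real restriction.
In $V_{\omega+\omega}$, the map that sends each $n$-element set to $V_{\omega+n}$ is not small.
But it is exactly Henkin's requirement that every expression must denote:

\begin{lemma}[Smallness Is Forced]\label{lem:forced}
If every well-formed term and family has a value under every assignment in a structure, then every $s^M$ is small.
\end{lemma}
\begin{proof}
We use induction along the theory.
Let $s$ have parameters $\Delta$, and let $X\in M$.
The symbols in $\Delta$ are small, so $I=X\cap\sem\Delta$ is a set.
Take a new type variable $\iota$, and let $\Delta'$ arise from $\Delta$ by giving every variable an additional first argument $i:\iota$.
Assign $I$ to $\iota$, and assign to each variable of $\Delta'$ the function that reads off the corresponding component of $i$.
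Then the value of $\lambda i{:}\iota.\,s\,(\Delta'\,i)$ is the restriction of $s^M$ to $X$.
\qed
\end{proof}

\begin{lemma}[Definitions Are Safe]\label{lem:defsafe}
Every extension that is realized by definitions is safe.
\end{lemma}
\begin{proof}
Interpret a subtype by $\{v\in\sem A\eta\mid\sem p\eta(v)=1\}$ and $\rep_a$ by the inclusion.
We call this the \emph{canonical} interpretation.
Interpret a specified constant by $\ch\{v\in\sem A\eta\mid\sem F(\eta,v)=1\}$.
By Lemma~\ref{lem:sound}, these maps are small and give a model of $T,D$.
Now interpret each symbol $s$ of $E$ by $\sem{e_s}$ and forget $D$.
\qed
\end{proof}

\section{Arbitrary Extensions}\label{sec:general}

\paragraph*{Set Definitions}
Let $L_T$ be the first-order language with $\in$ and with relation symbols for the graphs of $\ch$ and of the symbols of $T$.
Smallness of a map is a single first-order sentence.
So the models of $T$ are the models of a computably axiomatized $L_T$-theory $\Th(T)$.
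Moreover, $\Th(T,E)$ adds finitely many axioms to $\Th(T)$.
Let $\mathrm{Mod}_E$ be their conjunction.

\begin{definition}
A \emph{set definition} of $E$ is a tuple $\vec\varphi$ of $L_T$-formulas $\varphi_s(p,x,y)$, one for each symbol $s$ of $E$.
Let $\mathrm{Ok}(\vec\varphi)$ be the sentence $\exists p.\,\mathrm{Mod}_E$, with the graph of each $s$ replaced by $\varphi_s(p,-,-)$.
The definition is \emph{correct} if $\Th(T)\vdash\mathrm{Ok}(\vec\varphi)$.
\end{definition}

Thus a correct set definition is one explicit construction, depending on a single set $p$, together with one proof that it works in every model.

\begin{theorem}[Definability of Safe Extensions]\label{thm:general}
Let $T$ be any finite PDHOL theory.
A finite extension of $T$ is safe if and only if it has a correct set definition.
\end{theorem}

The theorem does not assume that $E$ determines its symbols uniquely, and the axioms may relate arbitrary instances of them.

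For the proof, a \emph{ranked tree} is a partial order with a surjective rank map onto a linear order that has no last element.
For each node $n$, the rank map must send $\{m\mid m\le n\}$ isomorphically onto the ranks up to that of $n$.
A \emph{branch} is a chain that contains a node of every rank.
We use the following theorem of ZFC.

\begin{fact}[Shelah~\cite{Shelah}]\label{fact:shelah}
Every consistent first-order theory in a countable language has a model in which every branch of every definable ranked tree is definable with parameters.
\end{fact}

\begin{proof}[of Theorem~\ref{thm:general}]
A correct set definition defines an expansion of every model, so $E$ is safe.

Conversely, assume no set definition is correct.
Finitely many set definitions $\vec\varphi^{\,1},\dots,\vec\varphi^{\,m}$ can be merged into
\[
\varphi_s(p,x,y)\;:=\;\bigvee_{i\le m}\exists q.\ p=\langle i,q\rangle\wedge\varphi^i_s(q,x,y),
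\]
and each $\mathrm{Ok}(\vec\varphi^{\,i})$ implies $\mathrm{Ok}(\vec\varphi)$.
By compactness, $\Th(T)$ together with all sentences $\neg\mathrm{Ok}(\vec\varphi)$ is consistent.
Let $M$ be a model of this theory as in Fact~\ref{fact:shelah}.

Let $s_1,\dots,s_k$ be the symbols of $E$.
Consider the tuples $(\kappa,f_1,\dots,f_k)$ in $M$, where $\kappa$ is an ordinal and each $f_i$ is a function whose domain is a subset of $V_\kappa$.
Put
\[
(\kappa,\vec f)\le(\mu,\vec g)\quad\text{iff}\quad \kappa\le\mu\text{ and }f_i=g_i{\restriction}V_\kappa\text{ for all }i.
\]
With rank $\kappa$, this is a definable ranked tree.

Suppose $M$ expands to a model of $T,E$.
Because the $s_i^M$ are small, the tuples
\[
(\kappa,\ s_1^M{\restriction}V_\kappa,\ \dots,\ s_k^M{\restriction}V_\kappa)
\]
are nodes, and they form a branch.
This branch is definable from parameters, which we code as one set $p$.
Every set lies in some $V_\kappa$.
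So $s_i^M(x)=y$ holds if and only if $f_i(x)=y$ for some node $(\kappa,\vec f)$ on the branch.
This gives a set definition $\vec\varphi$ with $M\models\mathrm{Ok}(\vec\varphi)$, contradicting the choice of $M$.
Hence $E$ is not safe.
\qed
\end{proof}

\begin{corollary}\label{cor:re}
The set of pairs $(T,E)$ of a finite PDHOL theory and a safe finite extension is recursively enumerable.
\end{corollary}
\begin{proof}
Enumerate well-formedness derivations, set definitions $\vec\varphi$, and first-order proofs of $\mathrm{Ok}(\vec\varphi)$ from $\Th(T)$.
\qed
\end{proof}

So a kernel rule that demands these data accepts exactly the safe extensions.

\paragraph*{Without Dependent Types}
In PHOL, types contain no terms.
Once the type variables are assigned, a term uses only finitely many values of each $s^M$.
Hence every expression denotes whether or not the $s^M$ are small.
Accordingly, a \emph{PHOL-model} is defined like a model but without the smallness requirement on symbols, as in~\cite{Pitts}.
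It makes no difference below whether types are required to be nonempty.

\begin{theorem}[No Effective Criterion for PHOL]\label{thm:phol}
Validity in full second-order logic is many-one reducible to the following problem: given a finite PHOL theory $T$ and a finite PHOL extension $E$, does every PHOL-model of $T$ expand to a PHOL-model of $T,E$?
In particular, this problem is not recursively enumerable.
\end{theorem}
\begin{proof}
Second-order validity is many-one reducible to the validity of sentences $\exists\vec R.\psi$ with $\psi$ first-order~\cite{Hintikka}.
We may assume that $\psi$ is prenex and that the free vocabulary $L$ is relational.
We let types play the role of individuals.

The theory $T$ declares a constant of type $\Pi_{\alpha_1,\dots,\alpha_n}o$ for each $n$-ary symbol of $L$ and a constant $\mathsf{eq}:\Pi_{\alpha,\beta}o$.
Its axioms say that $\mathsf{eq}$ is an equivalence relation and a congruence.
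Each PHOL-model of $T$ determines an $L$-structure, namely the quotient of its types by $\mathsf{eq}$.
Up to isomorphism, every $L$-structure arises in this way from a large enough standard universe.

The extension $E$ declares constants for $\vec R$ with congruence axioms, and a type symbol for each Skolem function of $\psi$.
Its last axiom is the Skolemized matrix of $\psi$, with $\mathsf{eq}$ for equality and with the universal variables as type parameters.
If a model expands, the relations $\vec R$ descend to the quotient, which then satisfies $\psi$.
If the quotient satisfies $\exists\vec R.\psi$, we obtain an expansion by pulling back the relations and choosing representatives of the Skolem values.
So all models expand if and only if $\exists\vec R.\psi$ is valid.
\qed
\end{proof}

\section{Uniform Extensions}\label{sec:uniform}

\paragraph*{Setup}
We now show when set definitions can be replaced by the principles of Definition~\ref{def:principles}.
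Let $\Base$ consist of the axiom of choice
\[
\Pi_{\alpha:\type,\ \beta:\alpha\to\type}\ \forall r.\ (\forall x{:}\alpha.\exists y{:}\beta\,x.\ r\,x\,y)\Rightarrow\exists f{:}(\Pi_{x:\alpha}\beta\,x).\forall x{:}\alpha.\ r\,x\,(f\,x)
\]
and the subtype definition $\sub:=\lambda_{\alpha:\type,\ p:\alpha\to o}\ \alpha|p$.
We write $\rep$ for $\rep_{\sub}$.

\begin{definition}[Uniform Extensions]
Let $\Delta,\Xi$ be a context over $T$, with no assumptions in $\Delta$.
The \emph{uniform extension} given by $\Delta$ and $\Xi$ turns the entries of $\Xi$ into global declarations with the additional parameters $\Delta$.
Type variables become type symbols, term variables become constants, and assumptions become axioms.
Every reference to one of them receives $\Delta$ as its first arguments.
If $\Delta$ is empty, the extension is \emph{monomorphic}.
\end{definition}

\begin{example}\label{ex:vec}
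Vectors arise from $\Delta=(\alpha:\type)$ and the context $\Xi$ that declares
\[
\mathsf{vec}:\Pi_{n:\nat}\type,\qquad \mathsf{nil}:\mathsf{vec}\,0,\qquad \mathsf{cons}:\Pi_{n:\nat}\,\alpha\to\mathsf{vec}\,n\to\mathsf{vec}\,(\suc\,n)
\]
and assumes injectivity of $\mathsf{cons}$ and induction.
The index $n$ varies freely, and only $\alpha$ is fixed.
A recursor into an arbitrary type $\beta$ can be added afterwards by constant specification.
In general, the assumptions in $\Xi$ can be arbitrary formulas, and $\Delta$ can contain dependent type variables.
\end{example}

From now on, $T$ is a monomorphic extension of $\Base$ that includes $\nat$, $0$, $\suc$ and Peano's axioms, with induction for all predicates.
We fix a uniform extension $E$ given by $\Delta$ and $\Xi$.
We read the monomorphic part of $T$ as a context, and we let $\Gamma_0$ be this context followed by $\Delta$.
The rules for symbols and variables are parallel, so $\Delta\vdash_TF$ is the same as $\Gamma_0\vdash_{\Base}F$.

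\paragraph*{Proof Obligations}
Let $U$ be a type over $\Gamma_0$.
In $\Xi$, replace each type variable $\alpha:\Pi_{\vec x:\vec A}\type$ with a term variable $P_\alpha:\Pi_{\vec x:\vec A}(U\to o)$, and replace each reference $\alpha\,\vec t$ with $\sub\,U\,(P_\alpha\,\vec t\,)$.
The resulting context $\Xi^U$ is well-formed by substitution and contains no type variables.
The formula
\[
\Ob(U)\;:=\;\exists\,\Xi^U.\top
\]
says that the specification has a solution whose types are subtypes of $U$.

For the $i$-th type variable $\alpha_i:\Pi_{\vec x:\vec A}\type$ of $\Gamma_0$, let $B_i=\Pi_{\vec x:\vec A}(\alpha_i\,\vec x\to o)$.
Put
\[
U_0=B_1\to\dots\to B_k\to o,\qquad U_{n+1}=U_n\to o.
\]

\paragraph*{Henkin Contexts}
We also want a notion of safety that refers only to the calculus and lets new types be larger than all old ones.
For this we allow countable, well-ordered contexts over $\Base$.
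A judgment holds over such a context if it holds over a finite part.
A \emph{Henkin context} is a consistent context $\Theta$ such that
\begin{itemize}
\item $\Theta\vdash F$ or $\Theta\vdash\neg F$ for every formula $F$ over $\Theta$, and
\item if $\Theta\vdash\exists x{:}A.F$, then $\Theta\vdash F[t]$ for some term $t:A$ over $\Theta$.
\end{itemize}
Such a context describes a countable Henkin model: the \emph{elements} of a type are its terms modulo provable equality.
For Henkin contexts $\Theta\subseteq\Theta'$, a type $A$ over $\Theta$ has \emph{no new elements} if each term of type $A$ over $\Theta'$ is provably equal to one over $\Theta$.

\begin{theorem}[Completeness of the Definitional Principles]\label{thm:uniform}
Let $T$ be a finite monomorphic extension of $\Base$ that includes Peano's axioms, and let $E$ be a uniform extension of $T$.
The following are equivalent.
\begin{enumerate}
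\item $E$ is safe.
\item For every Henkin context $\Theta\supseteq\Gamma_0$, there is a Henkin context extending $\Theta,\Xi$ in which no type over $\Theta$ has new elements.
\item For every Henkin context $\Theta\supseteq\Gamma_0$, there is a Henkin context extending $\Theta,\Xi$ in which $\nat\to o$ has no new elements.
\item $\Delta\vdash_T\Ob(U_n)$ for some $n$.
\item $E$ is realized by definitions.
\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{app:henkin}--\ref{app:main}.
The main step is from (3) to (4).
If all obligations are unprovable, we build a Henkin context that refutes all of them and in which no set of numbers codes the truth of formulas over $\Gamma_0$.
In any extension by $\Xi$, the new types cannot be bounded by any $U_n$.
But types of that size suffice to define truth for the old language, so a new set of numbers appears.

If $E$ is a single polymorphic axiom, the theorem says that this axiom is true in all models of $T$ only if it is derivable.
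So for these theories, the calculus is complete for the semantics of Section~\ref{sec:models}.

The argument also settles the question for ordinary HOL.
Here types are nonempty, and extensionality and the axiom of choice hold at all types.
The proof is in Appendix~\ref{app:hol}.

\begin{theorem}[Completeness for HOL]\label{thm:hol}
Let $T$ be a finite monomorphic HOL theory that includes Peano's axioms, and let $E$ be a finite monomorphic extension by types, constants and axioms.
Every Henkin model of $T$ expands to a Henkin model of $T,E$ if and only if $E$ is realized in HOL by nonempty subtype definitions and constant specifications.
\end{theorem}

\paragraph*{Limits}
Theorem~\ref{thm:uniform} fails without uniformity of $E$ and without monomorphy of $T$.
In both examples, $T_0$ is $\Base$ with Peano's axioms.

\begin{example}[A Non-Uniform Extension]
Let $\mathrm{Big}(\beta)$ say that $\beta$ has a sequence of subsets $Y_0,Y_1,\dots$ such that $Y_0$ is infinite and each $\mathcal P(Y_n)$ injects into $Y_{n+1}$.
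Extend $T_0$ by
\[
a:\type,\qquad \ass\Pi_{\beta:\type}\ \mathrm{Big}(\beta)\Rightarrow\mathrm{Big}(a).
\]
This is safe, because we can interpret $a$ by a big set whenever the universe has one.
Suppose it is realized with $a$ replaced by $A$.
Interpret $\nat$ by $\omega$ in the standard universe $V_{\omega\cdot3}$, and interpret all definitions as in Lemma~\ref{lem:defsafe}.
That interpretation restricts to the universe $V_{\omega\cdot2}$.
So $\sem A\in V_{\omega\cdot2}$ is not big, although $V_{\omega\cdot2}$ is.
This contradicts soundness.
\end{example}

\begin{example}[A Polymorphic Old Theory]
Let $T$ be $T_0$ with $c:\Pi_{\alpha:\type}\,o$ and the axiom $c\,o\vee c\,\nat$.
The monomorphic extension $a:\type,\ \ass c\,a$ is safe.
Suppose it is realized with $a$ replaced by $A$.
In a standard universe, interpret $\nat$ by $\omega$ and every subtype by a copy that consists of ordered pairs.
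The set $1$ is neither a pair nor a function.
So $o$ is the only closed type denoting $\{0,1\}$, and $\nat$ is the only one denoting $\omega$.
Making $c$ true only of $\{0,1\}$ shows that $A$ is $o$.
Making it true only of $\omega$ shows that $A$ is $\nat$, a contradiction.
\end{example}

\section{Conclusion and Related Work}

\paragraph*{Summary}
For the models of Section~\ref{sec:models}, every safe finite extension of a PDHOL theory has an explicit, provably correct set-theoretic definition.
No effective criterion of this kind exists for PHOL.
For uniform extensions of monomorphic theories with choice and natural numbers, the one subtype definition $\sub$ and constant specification already realize everything that is safe.

\paragraph*{Related Work}
Pitts~\cite{Pitts} showed that the definitional principles of HOL preserve standard models.
Our universes follow his, except that they may be nonstandard.
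Arthan~\cite{Arthan} compares mechanisms for defining constants and types and proposes more general ones.
Wenzel~\cite{Wenzel} and Kun\v{c}ar and Popescu~\cite{KP} study a syntactic form of safety, in which definitions are eliminated from proofs.
Gengelbach, Weber and \AA man Pohjola~\cite{GW,GAW} prove model-theoretic conservativity in the presence of overloading.
These works go from definitions to safety, and ours goes in the other direction.

PDHOL and its subtype definitions are due to~\cite{RKR}, which also reports a model theory by Rabe that covers polymorphism.
Our proofs do not rely on that model theory or on the reflection theorem of~\cite{RKR}.
Appendix~\ref{app:hol} uses the simply typed relativization to partial equivalence relations, as studied by Popescu and Traytel~\cite{PT}.

The model-theoretic tools are known.
Models in which all small classes are definable are called rather classless, and they are a standard means of ruling out expansions.
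Kaufmann~\cite{Kaufmann} constructed them for arithmetic using $\diamondsuit$.
Shelah~\cite{Shelah} proved the general theorem in ZFC; see also~\cite{MS} and the exposition in~\cite{Enayat}, which credits Rubin and Schmerl as well.
Using Tarski's theorem to exclude end extensions is a familiar argument in the model theory of arithmetic and set theory, see again~\cite{Enayat}.
The passage from toposes to models of set theory is due to Cole, Mitchell and Osius~\cite{Cole,Mitchell,Osius}; see Shulman~\cite{Shulman}.
What connects these tools to polymorphism is Lemma~\ref{lem:forced}.

\paragraph*{Future Work}
Theorem~\ref{thm:general} keeps the universe fixed.
We do not know whether an effective criterion survives for non-uniform extensions if the universe may grow.
It would also be useful to replace set definitions by a complete set of principles stated in PDHOL itself.
Finally, our results concern the expansion of models, and we leave open the corresponding question for proof-theoretic conservativity.

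\appendix

\section{Henkin Contexts}\label{app:henkin}

All contexts in Appendices~\ref{app:henkin}--\ref{app:main} are over $\Base$.
We write $\ulcorner F\urcorner$ for the numeral of the code of $F$.

\begin{lemma}\label{lem:henkin}
\begin{enumerate}
\item[(a)] Every consistent countable context extends to a Henkin context.
\item[(b)] Let $\Theta$ be a Henkin context, let $\Theta,\Xi'$ be a countable context, and let $\theta$ be a substitution for $\Xi'$ over $\Theta$.
Then $\Theta,\Xi'$ extends to a Henkin context $\Theta'$ in which no type over $\Theta$ has new elements.
Moreover, $\Theta'\vdash F$ if and only if $\Theta\vdash F[\theta]$, for all $F$ over $\Theta,\Xi'$.
\item[(c)] Let $\Sigma$ be a countable list of assumptions such that $\Gamma_0,\Sigma$ is consistent.
Then $\Gamma_0,\Sigma$ extends to a Henkin context $\Theta$ in which no term $r:\nat\to o$ satisfies $\Theta\vdash r\ulcorner F\urcorner=F$ for all formulas $F$ over $\Gamma_0,\Sigma$.
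\end{enumerate}
\end{lemma}

\begin{proof}
(a) Enumerate all raw expressions, each infinitely often, since an expression may become well-formed only at a later stage.
If the current expression is a well-formed formula $F$, append $F$ or $\neg F$, keeping the context consistent.
After appending a formula $\exists x{:}A.G$, also append a fresh variable $x:A$ and the assumption $G$.
This preserves consistency by existential elimination.
Derivations are finite, so the union of the stages is a Henkin context.

(b) Run the same construction while extending $\theta$ to a substitution from the current context to $\Theta$ that is the identity on $\Theta$.
Append $F$ if $\Theta\vdash F[\theta]$, and append $\neg F$ otherwise.
Map each fresh variable to a corresponding witness in $\Theta$.
Substitution preserves derivability, so $\Theta'$ is consistent.
Since $\Theta'$ decides every formula, the stated equivalence holds for all formulas over $\Theta'$.
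Let $A$ be a type over $\Theta$ and $t:A$ a term over $\Theta'$.
The formula $t=_At[\theta]$ is mapped to an instance of reflexivity, so $\Theta'$ proves it.

(c) We insert additional steps into the construction of (a).
Every stage has the form $\Gamma_0,\Sigma,\Lambda$, where $\Lambda$ is finite and contains no type variables.
Suppose the current expression is a term $r:\nat\to o$.
Then $\tau=\lambda k{:}\nat.\,\exists\Lambda.\,r\,k$ is well-formed over $\Gamma_0,\Sigma$.
Peano's axioms make computable functions representable.
So the diagonal lemma gives a formula $G$ over $\Gamma_0,\Sigma$ for which $G=\neg\tau\ulcorner G\urcorner$ is provable.

Suppose the current stage proves $r\ulcorner G\urcorner=G$.
Then $\Gamma_0,\Sigma$ proves $\forall\Lambda.\,r\ulcorner G\urcorner=G$.
The current stage proves $\exists\Lambda.\top$, and $G$ contains no variable of $\Lambda$.
So it proves $\tau\ulcorner G\urcorner=G$ and is inconsistent, which is impossible.
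Hence we can consistently append $\neg(r\ulcorner G\urcorner=G)$.
Every term $r$ of the final context is treated at some stage.
\qed
\end{proof}

\section{Representation in a Universe}\label{app:rep}

The theory $\mathsf{MOST}$ is like $\ZB$, except that the axiom about levels is replaced by the existence of transitive closures and Mostowski's collapsing principle.

\begin{fact}\label{fact:topos}
Every well-pointed elementary topos that has a natural numbers object and in which epimorphisms split is equivalent to the category of sets and functions of a model of $\mathsf{MOST}$~\cite{Cole,Mitchell,Osius,Shulman}.
In $\mathsf{MOST}$, for every set $X$ there is a set $H$ that includes all transitive sets of size at most $|X|$~\cite{Mathias}.
\end{fact}

\begin{lemma}\label{lem:ranked}
Every such topos is equivalent to the category of sets and functions of a model $M$ of $\ZB$.
If the topos is countable, $M$ can be made a universe.
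\end{lemma}
\begin{proof}
Work in the model of $\mathsf{MOST}$, and let $X$ be infinite.
The levels of size at most $|X|$ are subsets of $H$, so they form a set.
They are an initial segment of the hierarchy, say of length $\kappa$.
The union of their power sets is $V_\kappa$, which therefore exists and is larger than $X$.
So every set is in bijection with a subset of a level.
The union $M$ of all levels is transitive, contains $\omega$, and is closed under pairs, unions, subsets and power sets.
Hence it satisfies $\ZB$, and its category of sets is equivalent to the given one.

If the topos is countable, there are only countably many levels, because different levels have different sizes.
Take an increasing cofinal $\omega$-sequence of levels, and for each a function in $M$ that chooses from its nonempty elements.
Let $\ch(Y)$ be given by the first of these functions that is defined at $Y$.
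On any one set, only finitely many of them are used, so $\ch$ is small.
\qed
\end{proof}

From now on, $\sub$ and $\rep$ have their canonical interpretation.
Given $\eta_0\in\sem{\Gamma_0}$, a \emph{solution} is a tuple $\xi$ with $(\eta_0,\xi)\in\sem{\Gamma_0,\Xi}$.
It is an \emph{$X$-solution} if all fibres in $\xi$ are subsets of $X$.

\begin{lemma}[Representation]\label{lem:rep}
Let $\Theta\supseteq\Gamma_0$ be a Henkin context.
There are a universe $M$, an infinite ordinal $\rho$ of $M$, sets $X_0\subseteq X_1\subseteq\cdots$ of $M$, and values $\eta$ for the variables of $\Theta$ that form an assignment on every finite part, such that the following hold. We write $\eta_0$ for the restriction of $\eta$ to $\Gamma_0$.
\begin{enumerate}
\item[(a)] For formulas and types over $\Theta$, we have $\sem F\eta=1$ if and only if $\Theta\vdash F$, and every element of $\sem A\eta$ is the value of a term of type $A$.
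\item[(b)] All fibres in $\eta_0$ are subsets of $V_\rho$, and $V_{\rho+n}\subseteq X_{n+1}$ for all $n$.
\item[(c)] $\Theta\vdash\Ob(U_n)$ if and only if $\eta_0$ has an $X_n$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:henkin}(b) to new type variables $W_0,W_1,\dots$ and the substitution $W_n\mapsto U_n$.
The resulting context adds no elements to the old types and agrees with $\Theta$ on the old formulas.
It proves that $W_n$ is in bijection with $U_n$ and that $\Ob(W_n)=\Ob(U_n)$.
So we may assume that $\Theta$ itself contains such $W_n$.
We call expressions over $\Theta$ \emph{closed}, and we write $\mathrm{El}(A)$ for the set of elements of a closed type $A$.
A universal formula is provable as soon as all its closed instances are, because $\Theta$ is a Henkin context.

\smallskip\noindent\emph{Step 1: The topos.}
Let $\mathcal C$ be the category of closed types, with $\mathrm{El}(A\to B)$ as the morphisms from $A$ to $B$.
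By extensionality, morphisms are determined by their action on elements.
By choice and the witness property, every total relation defined by a formula contains a morphism.
So the morphisms are exactly the definable maps between sets of elements.

A \emph{telescope} $\Lambda=\vec x:\vec A$ is a finite list of term variables over $\Theta$.
Let $\mathrm{El}(\Lambda)$ be the set of closed substitutions for it, modulo componentwise provable equality.
Put
\[
S_\Lambda=\sub\ (\Pi_\Lambda o)\ \big(\lambda q.\ \exists\Lambda.\ q=\lambda\vec y.\ \vec x=\vec y\,\big),
\]
where $\vec x=\vec y$ is the conjunction of the equations from left to right.
Sending a tuple to its singleton predicate identifies $\mathrm{El}(\Lambda)$ with $\mathrm{El}(S_\Lambda)$.

The structure of $\mathcal C$ can now be checked on elements, since all mediating maps are definable.
The terminal object is $S_\circ$, products are $S_{x:A,y:B}$, equalizers are given by $\sub$, exponentials are $A\to B$, and $o$ classifies subobjects.
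The type $\nat$ is a natural numbers object, because the graph of a recursively defined map is definable as a least relation.
Epimorphisms are surjective on elements and split by choice.
Finally, $\mathcal C$ is well-pointed, and it is nondegenerate because $\Theta$ is consistent.
Lemma~\ref{lem:ranked} gives a universe $M$ and an equivalence $\mathcal G$ from $\mathcal C$ to its category of sets.

Through $\mathcal G$, we identify $\mathrm{El}(\Lambda)$ with the elements of the set $\mathcal G(S_\Lambda)$, and we identify $\mathrm{El}(A)$ with $\mathrm{El}(x:A)$.
Since $\mathcal G$ is full and faithful, we obtain:
\begin{quote}
$(\ast)$ A map $\mathrm{El}(\Lambda)\to\mathrm{El}(\Lambda')$, or a subset of $\mathrm{El}(\Lambda)$, belongs to $M$ if and only if it is definable by a formula over $\Theta$.
\end{quote}

\noindent\emph{Step 2: The ordinal and the sets $X_n$.}
All sizes are computed in $M$.
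Let $Z_n=\mathrm{El}(U_n)$, so that $|Z_{n+1}|=2^{|Z_n|}$.
For a type variable $\alpha_i$ of $\Gamma_0$, each closed type $\alpha_i\,\vec t$ injects into $B_i$ by singleton predicates.
Each $B_i$ injects into $U_0$ because all $B_j$ are nonempty.
In particular $Z_0$ is infinite, since $\nat$ is one of the $\alpha_i$.

Let $\rho$ be least with $|V_\rho|\ge|Z_0|$.
If $\rho$ is a successor, then $|V_\rho|\le2^{|Z_0|}$.
If $\rho$ is a limit, then $V_\rho$ is the union of a well-ordered chain of sets smaller than $Z_0$, so $|V_\rho|\le|Z_0|$.
In both cases $|V_{\rho+n}|\le|Z_{n+1}|$.
Put $X_0=Z_0$ and $X_{n+1}=X_n\cup Z_{n+1}\cup V_{\rho+n}$.
Then $|X_n|=|Z_n|=|\mathrm{El}(W_n)|$.

For each type variable $\alpha:\Pi_{\vec x:\vec A}\type$ of $\Theta$, choose in $M$ a function $j_\alpha$ on $\mathrm{El}(\vec x:\vec A,\,y:\alpha\,\vec x)$ that is injective in $y$ for each fixed $\vec x$.
By $(\ast)$ and choice in $M$, we can let $j_\alpha$ take values in $V_\rho$ for $\alpha$ in $\Gamma_0$.
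We let $j_{W_n}$ be a bijection onto $X_n$.

\smallskip\noindent\emph{Step 3: Sets for closed types.}
The \emph{shape} of a type is the result of deleting all terms from it.
Substituting terms preserves shapes, and so does $\equiv$.
By recursion on shapes, we define for each closed type $A$ a set $[A]\in M$ and a bijection $e_A:\mathrm{El}(A)\to[A]$.
We maintain two invariants.
\begin{enumerate}
\item[(I1)] $[A]$ and $e_A$ depend only on $A$ up to $\equiv$.
\item[(I2)] If $A$ is a type over a telescope $\Lambda$, then the maps $\gamma\mapsto[A[\gamma]]$ on $\mathrm{El}(\Lambda)$ and $(\gamma,u)\mapsto e_{A[\gamma]}(u)$ on $\mathrm{El}(\Lambda,x:A)$ belong to $M$.
\end{enumerate}
The clauses are as follows, where $u$ ranges over $\mathrm{El}(A)$ in the last two rows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
type & set & image of an element $z$\\
\hline
$o$ & $\{0,1\}$ & $1$ if $\Theta\vdash z$, and $0$ otherwise\\
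$\alpha\,\vec t$ & the range of $j_\alpha(\vec t,-)$ & $j_\alpha(\vec t,z)$\\
$\sub\,A\,p$ & $\{e_A(u)\mid\Theta\vdash p\,u\}$ & $e_A(\rep\,A\,p\,z)$\\
$\Pi_{x:A}B$ & $\prod_{e_A(u)\in[A]}\,[B[u]]$ & $e_A(u)\mapsto e_{B[u]}(z\,u)$\\
\hline
\end{tabular}
\end{center}
These objects are well-defined and belong to $M$ by $(\ast)$ and the invariants for smaller shapes.
The first three maps are bijections by construction and by the axiom for $\sub$.
The last is injective by extensionality.
For surjectivity, let $g$ belong to the product.
By (I2), the set
\[
\{(u,v)\in\mathrm{El}(x:A,\,y:B)\mid e_{B[u]}(v)=g(e_A(u))\}
\]
belongs to $M$, so it is definable by $(\ast)$.
It contains exactly one pair for each $u$.
Choice and the witness property give a closed term $z:\Pi_{x:A}B$ with this graph, and $z$ is sent to $g$.

Invariant (I1) holds because $\equiv$ is generated by congruence and each clause respects equality of its constituents.

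For (I2), the case $o$ is immediate.
In the other cases, the required maps are obtained by power set and bounded separation from $j_\alpha$, from the maps given by the induction hypothesis, from projections, and from the following data, which belong to $M$ by $(\ast)$:
\begin{itemize}
\item for $\alpha\,\vec t$, the maps $\gamma\mapsto\vec t[\gamma]$ and $(\gamma,z)\mapsto(\vec t[\gamma],z)$;
\item for $\sub\,A\,p$, the map $(\gamma,z)\mapsto(\gamma,(\rep\,A\,p)[\gamma]\,z)$;
\item for $\Pi_{x:A}B$, the map $(\gamma,z,u)\mapsto(\gamma,u,z\,u)$. Here the induction hypothesis for $B$ is used over the telescope $\Lambda,x:A$.
\end{itemize}

\noindent\emph{Step 4: The assignment.}
For a closed substitution $\gamma$, let $e\gamma$ be the tuple of the images of its terms.
For a term variable $x:A$ of $\Theta$, put $\eta(x)=e_A(x)$.
For a type variable, let $\eta(\alpha)$ be the function $e\vec t\mapsto[\alpha\,\vec t\,]$, which belongs to $M$ by (I2).

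Let $\Lambda$ consist of term variables and assumptions, and let $\gamma$ be a closed substitution for it.
We claim that all types $A$ and terms $t:A$ over $\Theta,\Lambda$ satisfy
\[
\sem A(\eta,e\gamma)=[A[\gamma]],\qquad \sem t(\eta,e\gamma)=e_{A[\gamma]}(t[\gamma]).
\]
We use induction on formation and typing derivations.
\begin{itemize}
\item Variables, $o$, $\sub$, $\rep$ and application follow from the definitions.
\item For $\Pi$ and $\lambda$, every element of the domain is $e_{A[\gamma]}(u)$ for a closed $u$. We apply the induction hypothesis to $\gamma,u$, and for $\lambda$ we use $\beta$-reduction.
\item Equality follows from the injectivity of $e_{A[\gamma]}$.
\item For $F\Rightarrow G$, both sides are $1$ if $\Theta\vdash\neg F[\gamma]$. Otherwise $\gamma,\checkmark$ is a substitution for $\Lambda,\ass F$, and the induction hypothesis for $G$ applies.
\item Conversion follows from (I1).
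\end{itemize}
The claim shows that $\eta$ is an assignment and that (a) holds.
Part (b) was arranged in Step~2.

For (c), we have $\eta(W_n)=X_n$, and $\sub$ is interpreted by actual subsets.
So assignments for $\Xi^{W_n}$ correspond to $X_n$-solutions, by passing between families of predicates and families of subsets.
By (a), there is an $X_n$-solution if and only if $\Theta\vdash\Ob(W_n)$, and this holds if and only if $\Theta\vdash\Ob(U_n)$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:main}

\paragraph*{(4) implies (5)}
Go through $\Ob(U_n)$ from left to right.
At an existential quantifier, make a constant specification with parameters $\Delta$.
At a conjunction, both conjuncts are theorems, and we continue with the second.
Realize each constant of $E$ by the corresponding specified constant.
Realize the type symbol for $\alpha$ by $\sub\,U_n\,(P_\alpha\,\Delta\,\vec x)$.
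The axioms of $E$ become the left conjuncts met along the way.

\paragraph*{(5) implies (1)}
This is Lemma~\ref{lem:defsafe}.

\paragraph*{(4) implies (2), and (2) implies (3)}
A Henkin context $\Theta\supseteq\Gamma_0$ contains witnesses for $\Ob(U_n)$.
These give a substitution for $\Xi$ over $\Theta$, and Lemma~\ref{lem:henkin}(b) yields (2).
Condition (3) is a weakening of (2).

\paragraph*{Each of (1) and (3) implies (4)}
By Lemma~\ref{lem:rep}(c) and $X_n\subseteq X_{n+1}$, every Henkin context extending $\Gamma_0$ proves $\Ob(U_n)\Rightarrow\Ob(U_{n+1})$.
By Lemma~\ref{lem:henkin}(a), so does $\Gamma_0$.

Assume that (4) fails.
Then $\Gamma_0,\Sigma$ is consistent, where $\Sigma$ lists all $\neg\Ob(U_n)$.
Let $\Theta$ be given by Lemma~\ref{lem:henkin}(c).
Under hypothesis (1), put $\Theta'=\Theta$.
Under hypothesis (3), let $\Theta'$ be the Henkin context provided by (3).
Apply Lemma~\ref{lem:rep} to $\Theta'$, and let
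\[
M_0=\bigcup_{n\in\mathbb N}V_{\rho+n}\ \subseteq\ M,
\]
where $n$ ranges over the standard natural numbers.

The class $M_0$ is transitive, contains $\omega$, and is closed under pairs, unions, subsets and power sets.
With the restriction of $\ch$, it is a universe.
We record an absoluteness property.
Let $N$ be $M$, or a level of $M$ that includes $M_0$.
For an expression $e$ over $\Base$ and values of its variables in $M_0$, the formula that defines $\sem e$ gives the same result in $N$ as in $M_0$.
This follows by induction on $e$.
By Lemma~\ref{lem:sound}, the required products and functions exist in $M_0$.
They are also the products and functions in $N$, because $N$ is transitive and has no further subsets of sets in $M_0$.

Next, $\eta_0\in M_0$, by induction along $\Gamma_0$.
The value of a term variable is an element of a set in $M_0$.
By Lemma~\ref{lem:rep}(b), the value of a type variable is a function from a set in $M_0$ to $\mathcal P(V_\rho)$.

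Finally, \emph{no solution for $\eta_0$ belongs to $M_0$}.
A solution in $V_{\rho+n}$ has fibres included in $V_{\rho+n}\subseteq X_{n+1}$.
By Lemma~\ref{lem:rep}(c), $\Theta'$ would then prove $\Ob(U_{n+1})$, whose negation is in $\Sigma$.

\smallskip\noindent\emph{Case (1).}
The universe $M_0$, with the values that $\eta_0$ gives to the monomorphic symbols, is a model of $T$.
By safety it expands to a model of $T,E$.
Evaluate the new symbols at the values that $\eta_0$ gives to $\Delta$.
By smallness, each new type symbol gives a function in $M_0$ on its remaining arguments.
We obtain a solution in $M_0$, a contradiction.

\smallskip\noindent\emph{Case (3).}
The context $\Theta'$ contains $\Xi$, so $\eta$ provides a solution in $M$.
Hence $M\ne M_0$, and $M$ has an ordinal $\nu$ above all $\rho+n$.

Let $\mathrm{tr}$ be the primitive recursive function that sends the code of $F$ to the code of the $\in$-formula expressing $\sem F(z)=1$, where $z$ stands for an assignment for $\Gamma_0$.
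The satisfaction relation of the structure $(V_\nu,\in)$ is a set of $M$, because it is defined by a recursion on $\omega$ inside a fixed power set.
So
\[
R=\{k\in\omega\mid (V_\nu,\in)\models\mathrm{tr}(k)[\eta_0]\}
\]
is a set of $M$.
On standard codes, $M$ computes $\mathrm{tr}$ correctly.
By absoluteness, the code of a formula $F$ over $\Gamma_0,\Sigma$ belongs to $R$ if and only if $\sem F\eta=1$.

In $M$, the Peano system that interprets $\nat$ is isomorphic to $\omega$.
So $R$ determines an element of $\sem{\nat\to o}\eta$.
By Lemma~\ref{lem:rep}(a), this element is the value of a term $r'$, and $\Theta'\vdash r'\ulcorner F\urcorner=F$ for all $F$ over $\Gamma_0,\Sigma$.
By (3), $r'$ is provably equal to a term $r$ over $\Theta$.
Since $\Theta$ decides all its formulas and $\Theta'$ is consistent, $\Theta\vdash r\ulcorner F\urcorner=F$ for all these $F$.
This contradicts the choice of $\Theta$.
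\qed

\section{Proof of Theorem~\ref{thm:hol}}\label{app:hol}

\paragraph*{Representation}
Let $\mathcal H$ be a Henkin model of $T$ or of an extension of $T$.
Consider the category whose objects are pairs of a type and a predicate on it in $\mathcal H$, and whose morphisms are the functional relations in $\mathcal H$.
As in Step~1 of Lemma~\ref{lem:rep}, it is a well-pointed topos with a natural numbers object in which epimorphisms split.
Let $M\models\ZB$ be given by Lemma~\ref{lem:ranked}.

Equivalences preserve exponentials and the subobject classifier.
So $\mathcal H$ is isomorphic to the hierarchy of function sets of $M$ over suitable base sets, each of which may be replaced by any set of the same size.
Define $U_n$ from the base types of $T$ as before.
Choose $\rho$ as in Step~2 of Lemma~\ref{lem:rep}, and place the base types of $T$ inside $V_\rho$.

Subtypes and specified constants can be interpreted in $M$.
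This proves that $\mathcal H$ expands to every extension that is realized by definitions.

\paragraph*{Obligations}
For the converse, we replace $\Ob(U_n)$ by a simply typed sentence $R_n$.
Replace every new base type $a$ by $U_n$, with the partial equivalence relation $\lambda u\,v.\ P_a\,u\wedge u=v$.
Give $o$ and the old base types equality, and lift these relations to function types as logical relations.
Translate each equality in the axioms of $E$ to the relation at its type.
The sentence $R_n$ says that there are nonempty predicates $P_a$ and self-related values for the new constants that satisfy the translated axioms.

Work in $M$, and interpret each $a$ by the set $P_a$.
By induction on simple types, the equivalence classes of each relation are in bijection with the elements of the corresponding type, compatibly with application.
At function types, surjectivity uses choice and nonemptiness.
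By induction on terms, the value of a translated term represents the value of the original term.
So $R_n$ holds in $\mathcal H$ if and only if $E$ has a solution in $M$ whose new types are nonempty and no larger than $U_n$.
In particular, $T\vdash R_n\Rightarrow R_{n+1}$ by Henkin's completeness theorem~\cite{Henkin}.

\paragraph*{Conclusion}
Assume that every Henkin model of $T$ expands but that no $R_n$ is derivable.
The construction of Lemma~\ref{lem:henkin}(c), carried out in HOL, gives a Henkin model of $T$ and all $\neg R_n$ in which no element of $\nat\to o$ codes the truth of the sentences of $T$.
Expand it to a model of $T,E$, and represent the expansion in some $M$ as above.

If every set of $M$ lies in some $V_{\rho+n}$ with $n$ standard, then some $R_n$ holds, a contradiction.
Otherwise, the set $R$ from Appendix~\ref{app:main} gives an element of $\nat\to o$ that codes the truth of the sentences of $T$.
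This is again a contradiction, because an expansion leaves that type unchanged.

So some $R_n$ is derivable.
Specify the predicates $P_a$, and define the nonempty subtypes $U_n|P_a$.
Consider the sentence saying that there are values for the new constants that satisfy the axioms of $E$ over these subtypes.
By the representation, it holds in every Henkin model of the resulting theory, so it is derivable.
Specifying these constants realizes $E$.
\qed

\end{document}
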